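# THE COMPARISON COMPLEXITY OF WARPED CONDITIONAL DENSITY ESTIMATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** The warped-bases estimator of a conditional density (Chagny, 2013) reads the predictors through $n^2$ comparisons fixed in advance. We determine how many comparisons any estimator needs. The predictor is real with an unknown density, the response lies in $[0,1]$, and the warped conditional density belongs to a known periodic Sobolev ball of integer smoothness $(\alpha_1,\alpha_2)$. Only comparisons are counted. We find the minimax design-weighted quadratic risk, up to constants, for every sample size $n$, expected number $T$ of comparisons and number $r$ of rounds. Let $\kappa=1/(2\alpha_1+1+\alpha_1/\alpha_2)$. For fixed $r$, the usual rate is attainable if and only if $T$ is at least of order $n^{1+\kappa/r}$. With unlimited rounds we obtain the exact constant: reaching Pinsker's bound takes $(\kappa+o(1))\,n\log_2n$ comparisons. In one round, order $n^{1+\kappa}$ comparisons are needed even to evaluate a rate-optimal estimator at a single point, whereas $O(n)$ comparisons with thresholds suffice for this if the design is known.

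Keywords: Comparison complexity. Conditional density. Minimax lower bound. Pinsker constant. Warped bases.

AMS Subject Classification 2020: 62G07; 62C20; 68Q17.

## 1. INTRODUCTION

**1.1. Motivation.** Let $(X_i,Y_i)$, $1\le i\le n$, be independent copies of $(X,Y)\in\mathbb R\times[0,1]$, where $X$ has density $f_X$ and distribution function $F_X$. Chagny [2013] writes the conditional density of $Y$ given $X$ as $\pi(x,y)=h(F_X(x),y)$. She estimates the coefficients of $h$ in the trigonometric basis by

$$\frac1n\sum_{i=1}^n\varphi_j(\hat F_n(X_i))\varphi_k(Y_i),\qquad \hat F_n(x)=\frac1n\sum_{l=1}^n\mathbf 1_{X_{-l}\le x},\tag{1}$$

where $X_{-1},\dots,X_{-n}$ is an independent auxiliary sample of predictors. The method is put forward for its low computational cost, and its rate is the same whether or not $F_X$ is known.

We ask how far this cost can be reduced. Formula (1) involves $n^2$ comparisons, made in a single batch. Sorting lowers their number to order $n\ln n$, using successive batches. Yet an estimator does not have to recover any rank. It could conceivably pool a little information from each observation, or use the responses to choose its comparisons, and run on a linear budget. We prove that a rate-optimal estimator cannot, and we describe the whole trade-off between risk, comparisons and batches.

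**1.2. State of the art.** Warping by the empirical distribution function appears in Stute [1986] for kernels and in Kerkyacharian and Picard [2004] for wavelets. Exact minimax constants originate with Pinsker [1980], and Efromovich [2007] obtained them for conditional densities. These works do not restrict access to the data.

Comparison counts are well understood when the goal is to recover an order. Sorting in $r\le\ln n$ rounds takes order $rn^{1+1/r}$ comparisons on average [Alon and Azar, 1988], and the cost of selecting several order statistics is known to first order [Kaligosi et al., 2005]. These are the closest combinatorial results. Their lower bounds use the requirement that the output be correctly ordered, which an estimator need not meet.

The closest statistical results concern communication constraints [Barnes et al., 2020, Acharya et al., 2021]. There, each observation is allotted a fixed number of bits, and each bit is computed from one observation. A comparison involves two observations, and our budget can be shared unevenly and adaptively. Xu et al. [2020] study regression with comparisons, but they compare responses and observe the predictors. To our knowledge, the minimax risk under a budget of comparisons between predictors had not been determined.

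**1.3. Outline of the method.** Cut the range of $F_X(X)$ into $K$ equal cells, and perturb the uniform density without changing the mass of any cell. An observation is then uninformative until it is compared with something in its own cell. We count such observations in two ways. Following binary digits gives the dependence on the number of rounds. The transfer map of Stanley [1986], which also underlies the entropy approach to sorting of Kahn and Kim [1995], gives the exact constant.

The counts become risk bounds through the van Trees inequality, as Fisher information bounds do in Barnes et al. [2020]. The prior is localised in the manner of Golubev and Nussbaum [1990]. The matching estimator bins the data around random pivots, as in sample sort [Frazer and McKellar, 1970], and then removes the binning bias.

**1.4. Organisation of the paper.** Section 2 defines the procedures and builds the estimator. Section 3 states the results, which are proved in Section 4.

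## 2. ESTIMATION STRATEGY

We write $U_i=F_X(X_i)$, so that $h$ is the density of $(U_i,Y_i)$. The usual $L^2$ norm is $\|\cdot\|$. The risk of $\hat\pi$ is $\mathbb E\|\hat\pi-\pi\|_{f_X}^2$, where $\|t\|_{f_X}^2=\iint t^2(x,y)f_X(x)\,dx\,dy$.

**2.1. Procedures with a budget.** Let $T\ge1$ and $r\in\{1,2,\dots,\infty\}$. A *$(T,r)$-procedure* sees the responses and an independent random seed. It asks questions "is $X_i\le X_j$?", for distinct $i,j\in\{\pm1,\dots,\pm n\}$, in at most $r$ successive batches, called rounds. Each batch may depend on the earlier answers. The expected total number of questions is at most $T$, whatever the law of the data.

The output $\hat\pi$ is any measurable function of the responses, the seed, the answers and the auxiliary sample. In particular, the final composition with $\hat F_n$ is free. Chagny's estimator is an $(n^2,1)$-procedure.

We also use two variants.

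- An *informed* procedure is built for one known $F_X$. It sees the auxiliary sample from the start, and may also ask "is $X_i\le t$?" for thresholds $t$ of its choice.
- A *local* procedure evaluates the estimator at a given point $x$. It has one round, with at most $T$ expected comparisons among $x,X_{\pm1},\dots,X_{\pm n}$. The list of pairs depends only on the responses and the seed. The output $\hat\pi(x,\cdot)$ may depend on $x$, the responses, the seed, the answers and the auxiliary sample.

Thus local procedures cover every closed formula built, like (1), from indicators $\mathbf 1_{X_i\le X_j}$ and $\mathbf 1_{X_i\le x}$.

**2.2. Binning by pivots.** Fix integers $1\le N\le\nu\le n$. We keep the first $\nu$ observations and call $X_1,\dots,X_N$ the pivots. Comparisons are used only to find, for each $i\le\nu$, the number $c_i$ of pivots strictly below $X_i$.

These numbers determine the ranks $\rho_1<\dots<\rho_N$ of the pivots among $X_1,\dots,X_\nu$. Put $\rho_0=0$ and $\rho_{N+1}=\nu$. The *knots* $\rho_1/\nu,\dots,\rho_N/\nu$ cut $(0,1]$ into *bins*. The bin $B_i=(\rho_{c_i}/\nu,\rho_{c_i+1}/\nu]$ contains the normalised rank of $X_i$. Let $\mathsf M$ be the orthogonal projection of $L^2[0,1]$ onto the functions that are constant on each bin.

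**2.3. Estimation from the bins.** Let $\alpha_1\ge1$ be the smoothness in the first variable. Let $A_0$ be a large integer depending only on $\alpha_1$, fixed in Section 4.2.4. An interval is *good* if each of its $A_0$ equal open subintervals contains a knot. Starting from $[0,1]$, we halve an interval whenever both halves are good, and call the final intervals *blocks*.

For a block $I$, let $I^\circ$ be the union of the bins contained in $I$. On $I$, define $\mathsf Sz$ as the polynomial $p$ of degree less than $\alpha_1$ that minimises $\|\mathsf M(p-z)\|_{L^2(I^\circ)}$. If $[0,1]$ is not good, set $\mathsf S=0$. Finally, put

$$\mathsf Q=\mathsf M+(1-\mathsf M)\mathsf S.$$

Since $\mathsf Q=\mathsf Q\mathsf M$, the adjoint $\mathsf Q^*$ produces functions that are constant on bins. With $e_j(u)=e^{2\pi\mathrm iju}$ and weights $\lambda_{j,k}$ given in (7) below, the estimator is

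$$\hat a_{j,k}=\frac1\nu\sum_{i=1}^\nu\overline{(\mathsf Q^*e_j)(B_i)\,e_k(Y_i)},\qquad \hat h=\sum_{j,k\in\mathbb Z}\lambda_{j,k}\hat a_{j,k}\,e_j\otimes e_k,\qquad\hat\pi(x,y)=\hat h(\hat F_\nu(x),y).\tag{2}$$

## 3. MAIN RESULTS

**3.1. Anisotropic Sobolev balls.** Fix integers $\alpha_1,\alpha_2\ge1$ and $L>0$. Let $\mathcal W$ be the set of functions $h\ge0$, of period 1 in each variable, such that $\int_0^1h(u,y)\,dy=1$ for all $u$ and

$$|h|_\alpha^2:=\|\partial_1^{\alpha_1}h\|^2+\|\partial_2^{\alpha_2}h\|^2\le L^2.$$

Display (11) of Chagny [2013] multiplies the two directional weights, which leaves functions of $y$ alone unconstrained. We add them, so that the approximation bound used in that paper holds.

With $\bar\alpha$ the harmonic mean of $\alpha_1$ and $\alpha_2$, set

$$\gamma=\frac{2\bar\alpha}{2\bar\alpha+2},\qquad\kappa=\frac{\gamma}{2\alpha_1}=\frac1{2\alpha_1+1+\alpha_1/\alpha_2}<\frac13.$$

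The rate in Chagny's Corollary 1 is $n^{-\gamma}$. For $\omega\in\mathbb R^2$, let $w(\omega)=\{(2\pi\omega_1)^{2\alpha_1}+(2\pi\omega_2)^{2\alpha_2}\}^{1/2}$. Define $\tau>0$ and Pinsker's constant $P$ by

$$\int_{\mathbb R^2}w(\tau-w)_+=L^2,\qquad P=\int_{\mathbb R^2}\Big(1-\frac w\tau\Big)_+=\frac{L^2}{\tau^2}+\int_{\mathbb R^2}\Big(1-\frac w\tau\Big)_+^2.\tag{3}$$

We study

$$\mathcal R(n,T,r)=\inf_{(T,r)\text{-procedures}}\ \sup_{f_X}\ \sup_{h\in\mathcal W}\ \mathbb E\|\hat\pi-\pi\|_{f_X}^2.$$

**3.2. Minimax risk bounds and consequence.** For $K\ge1$, put

$$\Phi_r(K)=rK^{1/r}\ \text{ if } r\le\ln K,\qquad\Phi_r(K)=e\ln K\ \text{ if } r>\ln K.$$

This function is continuous and increasing, and vanishes at 1. Let $\nu_r(T)>1$ be the solution of $\nu\,\Phi_r(\nu^\kappa)=T$.

**Theorem 1.** *There are constants $c,C>0$, depending only on $(\alpha_1,\alpha_2,L)$, such that for all $n$, $T$ and $r$,*

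$$c\,\min\{n,\nu_r(T)\}^{-\gamma}\le\mathcal R(n,T,r)\le C\,\min\{n,\nu_r(T)\}^{-\gamma}.$$

*The lower bound also holds for informed procedures, for each fixed design.*

For fixed finite $r$, the risk is therefore of order $n^{-\gamma}+T^{-\gamma/(1+\kappa/r)}$. With unlimited rounds, the constant can be identified.

**Theorem 2.** *As $n$ and $T$ tend to infinity in any manner,*

$$\mathcal R(n,T,\infty)=(P+o(1))\,\min\Big\{n,\frac{T}{\kappa\log_2T}\Big\}^{-\gamma}.$$

*The lower bound also holds for informed procedures, for each fixed design, with an $o(1)$ that does not depend on the design.*

The following is immediate from the two theorems.

**Corollary 1.** *Let $T=T_n$ and $n\to\infty$.*

1. *For fixed finite $r$, $\mathcal R(n,T_n,r)=O(n^{-\gamma})$ if and only if $\liminf T_n/n^{1+\kappa/r}>0$.*
2. *$\mathcal R(n,T_n,\infty)=O(n^{-\gamma})$ if and only if $\liminf T_n/(n\log_2n)>0$.*
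3. *$\mathcal R(n,T_n,\infty)\sim Pn^{-\gamma}$ if and only if $\liminf T_n/(n\log_2n)\ge\kappa$.*

**Remark 1.**

- Take $\alpha_1=\alpha_2=2$, so that the rate is $n^{-2/3}$. The $n^2$ comparisons of (1) can be replaced by order $n^{7/6}$ in one round, and no fewer. A linear budget in one round gives the rate $n^{-4/7}$. Asymptotic efficiency costs one sixth of the comparisons needed to sort the sample.
- Our upper bounds use the values of $\alpha_1,\alpha_2,L$, whereas Chagny's estimator is adaptive. The lower bounds apply a fortiori to adaptive procedures, with unlimited arithmetic on the answers.

**3.3. The cost of an unknown design.** Theorems 1 and 2 concern the computation of the whole function. For a single value computed in one round, known and unknown designs differ by a power of $n$. Let $\mathcal R_{\rm loc}(n,T)$ be the minimax risk over local procedures, for the same integrated loss.

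**Theorem 3.** *With constants depending only on $(\alpha_1,\alpha_2,L)$,*

$$c\,\min\{n,T^{1/(1+\kappa)}\}^{-\gamma}\le\mathcal R_{\rm loc}(n,T)\le C\,\min\{n,T^{1/(1+\kappa)}\}^{-\gamma},$$

*and the lower bound holds for each fixed design. In contrast, if $F_X$ is known, there is an estimator with risk at most $Cn^{-\gamma}$ on $\mathcal W$ whose value at $x$ is obtained from one round of $(\alpha_1+1)n$ comparisons with thresholds depending on $x$ and $F_X$.*

One might hope to do better by reading digits of the predictors, or by bucketing or hashing them. This does not help a procedure that must work for every design. Let $k\ge2$, and let $\mathcal G$ be a finite family of Borel maps from $\mathbb R^k$ to finite sets. The family may depend on $n,T,r$ and be arbitrarily large. A *$\mathcal G$-procedure* is defined as in Section 2.1, except that a question returns $g(X_{i_1},\dots,X_{i_k})$ for some $g\in\mathcal G$. In the local case, $x$ may be among the arguments.

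**Proposition 4.** *The maximal risk of a $\mathcal G$-procedure, over $h\in\mathcal W$ and all positive $C^\infty$ design densities on $[0,1]$, satisfies the corresponding lower bound of Theorem 1, 2 or 3, with $T$ replaced by $\binom k2T+1$.*

The proof adapts the Ramsey argument of Moran et al. [1985]. A related reduction to invariant estimators appears in Yu and Chow [1991].

## 4. PROOFS

Unless otherwise indicated, $c$ and $C$ are positive constants depending only on $(\alpha_1,\alpha_2,L)$, whose values may change. Periodicity gives $\|h-1\|\le L$ and $\|\partial_1h\|\le L$ on $\mathcal W$. In particular, $\hat\pi=1$ has risk at most $L^2$ and needs no comparison.

**4.1. Preliminary results.** For the lower bounds we fix $F_X$ and work with the $U_i$. The loss is then $\|\hat h-h\|^2$, where $\hat h(u,y)=\hat\pi(F_X^{-1}(u),y)$. For an informed procedure, the auxiliary sample is part of the seed, and a comparison with an auxiliary point is a comparison with a threshold. Only thresholds in $(0,1)$ need be considered.

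Cut $[0,1)$ into $K$ equal half-open *cells*. An observation $i\in\{1,\dots,n\}$ is *hit* if $U_i$ is compared, at some time, with a point or a threshold in its own cell. Let $\mathcal H$ be the set of hit observations.

A conditional density $h$ is *$K$-balanced* if $\int_Ih(u,y)\,du=1/K$ for every cell $I$ and every $y$. In that case, given the responses, the $U_i$ are independent with densities $h(\cdot,Y_i)$, and their cells are uniformly distributed.

**Lemma 5.** *If $K\ge2$ is a power of two and $h$ is $K$-balanced, every informed $(T,r)$-procedure satisfies $\mathbb E|\mathcal H|\le4eT/\Phi_r(K)$.*

**Proof of Lemma 5.** Condition on the responses and the seed, and write $K=2^J$. The first $J$ binary digits of the $U_i$ are independent fair bits.

Define the depth of a comparison as the position of the first digit at which the two compared numbers differ, capped at $J$. Let $d_i(t)$ be the largest depth of a comparison involving $i$ in the first $t$ rounds, or 0 if there is none. Let $\mathcal F_t$ record the depths up to round $t$, the first $d_i(t)$ digits of each $U_i$, and the whole of $U_i$ when $d_i(t)=J$.

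This information determines the answers in the first $t$ rounds, and hence the questions in round $t+1$. By induction on the rounds, altering unrecorded digits changes no question, answer or depth up to round $t$. So, given $\mathcal F_t$, the unrecorded digits among the first $J$ are still independent and fair.

Let $k_i(t)$ be the number of questions involving $i$ in round $t$. For $d_i$ to increase by at least $m\ge1$ in that round, the next $m-1$ digits of $U_i$ must agree with those of one of its partners. Given $\mathcal F_{t-1}$, this has probability at most $k_i(t)2^{1-m}$. Hence $Z_t=2^{d_i(t)-d_i(t-1)}$ satisfies $\mathbb P(Z_t>z\mid\mathcal F_{t-1})\le2k_i(t)/z$ for $z\ge1$. Integrating against $dz/z$ gives, for every $\mu\ge1$,

$$\mathbb E\sum_t\big(\ln(Z_t/\mu)\big)_+\le\frac2\mu\,\mathbb E\sum_tk_i(t).$$

If $i$ is hit, then $\sum_t\ln Z_t=\ln K$. When $r\le\ln K$, take $\mu=K^{1/r}/e$, so that the sum on the left is at least $r$ on this event. When $r>\ln K$, take $\mu=1$, so that it equals $\ln K$. In both cases,

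$$\mathbb P(i\in\mathcal H)\le\frac{2e}{\Phi_r(K)}\,\mathbb E\sum_tk_i(t).$$

Each question involves at most two observations. Summing over $i$ and removing the conditioning proves the lemma. $\square$

**Lemma 6.** *There is a numerical sequence $\varepsilon_K\to0$ such that, for large $K$, the following holds. If $h$ is $K$-balanced and $1/B\le h\le B$ with $B\le2$, every informed $(T,\infty)$-procedure satisfies*

$$\mathbb E|\mathcal H|\le(1+2\log_2B+\varepsilon_K)\frac{T}{\log_2K}.$$

**Proof of Lemma 6.** Given the responses and the seed, the procedure is a binary decision tree. Consider a leaf of positive probability, reached after $t$ questions. Let $J$ be the set of observations involved in these questions, so that $|J|\le2t$. The leaf is reached exactly when $(U_i)_{i\in J}$ lies in the set $O\subset[0,1]^J$ defined by the answers.

For $u\in O$, let $u_i^-$ be the largest of 0 and the numbers that were compared with $u_i$ and found below it. Define $u_i^+$ symmetrically, with 1 in place of 0. List $J$ in an order compatible with the answers. Then $u_i^-$ depends only on earlier coordinates. By Fubini's theorem, the triangular map

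$$u\longmapsto(u_i-u_i^-)_{i\in J}$$

is injective and preserves volume. This is Stanley's transfer map, and it sends $O$ into $[0,1]^J$.

Put $s=(\ln K)^2/K$ and $\lambda=\ln K-3\ln\ln K$. Let $M$ be the number of $i\in J$ with $U_i-U_i^-\le s$. Changing variables gives

$$\mathbb E\big[e^{\lambda M}\mathbf 1_{\rm leaf}\big]\le\{B(1+se^\lambda)\}^{2t}.$$

The numbers $2^{-t}$ sum to at most 1 over the leaves, by Kraft's inequality. Writing now $t$ for the random number of questions, we deduce

$$\mathbb E\exp\big\{\lambda M-t\big(\ln2+2\ln B+2\ln(1+se^\lambda)\big)\big\}\le1.$$

We remove the conditioning and apply Jensen's inequality. Since $se^\lambda=1/\ln K$,

$$\mathbb EM\le T\,\frac{\ln2+2\ln B+2/\ln K}{\ln K-3\ln\ln K}.\tag{4}$$

A hit observation that is not counted by $M$ satisfies $U_i^+-U_i^->s$ and $U_i^+-U_i\le1/K$. Given the responses, the seed, the leaf and the other coordinates, $U_i$ has density proportional to $h(\cdot,Y_i)$ on $(U_i^-,U_i^+)$. The conditional probability of this event is therefore at most $B^2/(Ks)$. Summing over $i\in J$ gives $\mathbb E|\mathcal H|\le\mathbb EM+8T/(\ln K)^2$, and (4) completes the proof. $\square$

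We shall use the van Trees inequality [Gill and Levit, 1995] in the following form. Let $\theta$ have a compactly supported $C^1$ density $\mu$ on a Euclidean space. Suppose the likelihood is $C^1$ in $\theta$, bounded above and away from zero, with bounded derivatives. Let $\partial$ be a fixed directional derivative, $I_\partial(\theta)$ the Fisher information in that direction, and $b$ an affine function. Then every estimator $\hat b$ satisfies

$$\mathbb E(\hat b-b(\theta))^2\ge\frac{(\partial b)^2}{\mathbb EI_\partial(\theta)+\mathbb E(\partial\ln\mu(\theta))^2}.\tag{5}$$

**4.2. Proof of Theorems 1 and 2.** For $\nu\ge1$, put $D_l=\nu^{\gamma/(2\alpha_l)}$. Then

$$D_1=\nu^\kappa,\qquad D_l^{2\alpha_l}=\nu^\gamma,\qquad D_1D_2=\nu^{1-\gamma}.\tag{6}$$

In (2) we use Pinsker's weights

$$\lambda_{j,k}=\big(1-w(j/D_1,k/D_2)/\tau\big)_+.\tag{7}$$

*4.2.1. Main part of the proof.* We need three lemmas, proved in the next subsections.

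**Lemma 7.** *For every $\delta\in(0,1)$ there are $A\ge1$ and $\nu_*\ge1$, depending only on $(\delta,\alpha_1,\alpha_2,L)$, with the following property. Let $\nu\ge\nu_*$ be real, and let $K$ be the power of two such that $A\le\nu^\kappa/K<2A$. Suppose an informed procedure satisfies $\mathbb E|\mathcal H|\le\nu$ for every $K$-balanced $h$ with values in $[1/(1+\delta),1+\delta]$. Then its maximal risk over $\mathcal W$ is at least $(1-\delta)P\nu^{-\gamma}$.*

**Lemma 8.** *If $N\ge3$, the numbers $c_1,\dots,c_\nu$ can be found in $r$ rounds with at most $N^2+6\nu\Phi_r(N)$ comparisons on average.*

**Lemma 9.** *If $\nu^\kappa\le N\le\nu\le n$, the estimator (2) satisfies, for every design and every $h\in\mathcal W$,*

$$\mathbb E\|\hat\pi-\pi\|_{f_X}^2\le\big(P+C\nu^\kappa/N+\varepsilon'_\nu\big)\nu^{-\gamma},$$

*where the sequence $\varepsilon'_\nu\to0$ depends only on $(\alpha_1,\alpha_2,L)$.*

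*Lower bound of Theorem 1.* Apply Lemma 7 with $\delta=1/2$. Write $\nu_0=\nu_r(T)$ and $C_1=\max\{4e,(2A)^{1/\kappa}\}$, and take $\nu=\max\{\nu_*,\min(n,C_1\nu_0)\}$. If $\nu\ge n$, then $|\mathcal H|\le\nu$ trivially. Otherwise $\nu\ge C_1\nu_0$, so $K>\nu_0^\kappa$, and Lemma 5 gives

$$\mathbb E|\mathcal H|\le4eT/\Phi_r(\nu_0^\kappa)=4e\nu_0\le\nu.$$

The maximal risk is thus at least $P\nu^{-\gamma}/2$, and $\nu\le C\min(n,\nu_0)$.

*Upper bound of Theorem 1.* Take $\nu=\lfloor\min(n,\nu_0/14)\rfloor$. If $\nu^\kappa<e$, then $\min(n,\nu_0)$ is bounded and $\hat\pi=1$ suffices. Otherwise take $N=\lceil\nu^\kappa\rceil$. For $K\ge e$ we have $\Phi_r(K)\ge e$ and $\Phi_r(2K)\le2\Phi_r(K)$. The cost in Lemma 8 is therefore at most

$$4\nu+12\nu\Phi_r(\nu^\kappa)\le14\nu\Phi_r(\nu^\kappa)\le T.$$

Lemma 9 bounds the risk by $C\nu^{-\gamma}$.

*Lower bound of Theorem 2.* Fix $\delta\in(0,1)$ and take $\nu=\min\{n,(1+4\delta)T/(\kappa\log_2T)\}$. If $\nu=n$, then $|\mathcal H|\le\nu$. Otherwise $\log_2K\sim\kappa\log_2T$. Since $2\log_2(1+\delta)\le3\delta$, Lemma 6 gives $\mathbb E|\mathcal H|\le\nu$ for large $T$. Apply Lemma 7 and let $\delta\to0$.

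*Upper bound of Theorem 2.* Take $\nu=\lfloor\min\{n,(1-\delta)T/(\kappa\log_2T)\}\rfloor$ and $N=\lceil\nu^\kappa\ln\nu\rceil$. Compare all pairs of pivots, and locate the other points by binary search. For large $n$ and $T$, the number of comparisons is at most

$$N^2+\nu\lceil\log_2(N+1)\rceil=(1+o(1))\kappa\nu\log_2\nu\le T.$$

By Lemma 9 the risk is at most $(P+o(1))\nu^{-\gamma}$. Let $\delta\to0$. $\square$

*4.2.2. Proof of Lemma 7.* We choose, in this order, a small $\eta$, a small $\varepsilon$, a large $A$ and a large $\nu_*$.

*Test functions.* Take $\chi\in C_c^\infty(0,1)$ with $0\le\chi\le1+\varepsilon$ and $\int\chi=1$, and put $s(u)=\int_0^u\chi$. Let $\varphi_{2p}(u)=\sqrt2\cos(2\pi pu)$ and $\varphi_{2p+1}(u)=\sqrt2\sin(2\pi pu)$ for $p\ge1$. Define $\psi_j=\chi\cdot(\varphi_j\circ s)$ for $j\ge2$. The functions $\varphi_j\circ s$ are centred and orthonormal for the measure $\chi\,du$. Hence, for $z\in L^2[0,1]$,

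$$\int\psi_j=0,\qquad\sum_j\langle z,\psi_j\rangle^2\le(1+\varepsilon)\|z\|^2,\qquad\|\psi_j\|^2\ge\frac1{1+2\varepsilon}.\tag{8}$$

For the last bound, apply the Cauchy–Schwarz inequality to $\langle\psi_j,\varphi_j\circ s\rangle=1$, and note that $\|\varphi_j\circ s\|^2\le1+2\int(1-\chi)_+\le1+2\varepsilon$. From $\psi_{2p}+\mathrm i\psi_{2p+1}=\sqrt2\chi e^{2\pi\mathrm ips}$ we also get, for $m\in\{\alpha_1,\alpha_2\}$,

$$\psi_{2p}^2+\psi_{2p+1}^2\le2(1+\varepsilon)^2,\qquad\|\psi_{2p}^{(m)}\|^2+\|\psi_{2p+1}^{(m)}\|^2\le2(1+C\varepsilon)(2\pi p)^{2m}+C_\varepsilon p^{2m-1}.\tag{9}$$

Let $K_l$ be the power of two such that $A_l:=D_l/K_l\in[A,2A)$. Thus $K_1=K$. Cut the unit square into a grid of $K_1\times K_2$ equal rectangles. For $p\in\{1,2,\dots\}^2$, put $\omega_p=(p_1/A_1,p_2/A_2)$. Consider the four functions $\psi_j\otimes\psi_k$ with $j\in\{2p_1,2p_1+1\}$ and $k\in\{2p_2,2p_2+1\}$. Transport them to each rectangle and multiply by $\sqrt{K_1K_2}$. This gives a family $\mathcal I_p$ of cardinality

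$$|\mathcal I_p|=4K_1K_2=\frac{4\nu^{1-\gamma}}{A_1A_2}.$$

By (6) and (9), whenever $w(\omega_p)\le\tau$,

$$\frac1{|\mathcal I_p|}\sum_{\psi\in\mathcal I_p}\psi^2\le(1+\varepsilon)^4,\qquad\frac1{|\mathcal I_p|}\sum_{\psi\in\mathcal I_p}|\psi|_\alpha^2\le\nu^\gamma\Big\{(1+C\varepsilon)w^2(\omega_p)+\frac{C_\varepsilon}A\Big\}.\tag{10}$$

*The prior.* Let $g=\min\{(\tau/w-1)_+,1/\eta\}$, which is continuous and compactly supported. Put $\sigma_p^2=(1-\eta)g(\omega_p)/\nu$, and keep only the finitely many $p$ with $\sigma_p>0$. Define

$$h_\theta=1+\sum_p\sum_{\psi\in\mathcal I_p}\theta_\psi\psi,\qquad\theta_\psi=\sigma_p\xi_\psi.$$

The $\xi_\psi$ are independent, with a common smooth, compactly supported density of mean 0, variance 1 and Fisher information at most $1+\varepsilon$. Such a density is obtained by smoothly cutting off the square root of a Gaussian density and rescaling.

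For fixed $\eta,\varepsilon,A$, we have $\|h_\theta-1\|_\infty=O(\nu^{-\gamma/2})$ uniformly in $\theta$. By (8), for large $\nu$ each $h_\theta$ is a smooth periodic $K$-balanced conditional density with values in $[1/(1+\delta),1+\delta]$. Moreover, (10) gives

$$\mathbb E|h_\theta|_\alpha^2\le(1-\eta)\frac4{A_1A_2}\sum_pg(\omega_p)\Big\{(1+C\varepsilon)w^2(\omega_p)+\frac{C_\varepsilon}A\Big\}.$$

This is a Riemann sum, and $\int gw^2\le L^2$ by (3). So the right-hand side is at most $(1-\eta/2)L^2$ for small $\varepsilon$ and large $A$. The contributions of the rectangles to $|h_\theta|_\alpha^2$ are independent, and each is $O(1/(K_1K_2))$. Hoeffding's inequality yields

$$\mathbb P(h_\theta\notin\mathcal W)=o(\nu^{-\gamma}).\tag{11}$$

*Information.* We enlarge the experiment. First disclose the seed, the responses and the cells of all the $U_i$. Their joint law does not depend on $\theta$. Then run the procedure, and disclose $U_i$ at the moment when $i$ is first hit, one observation at a time. This determines every answer, because numbers in different cells are ordered by their cells.

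The index of the next disclosed observation is a function of what has already been disclosed. Given the past, that observation has density $Kh_\theta(\cdot,Y_i)$ on its cell. The likelihood relative to $\theta=0$ is therefore $\prod_{i\in\mathcal H}h_\theta(U_i,Y_i)$. The score for $\theta_\psi$ is $\sum_{i\in\mathcal H}(\psi/h_\theta)(U_i,Y_i)$. Its terms, in order of disclosure, are martingale differences, since $\psi(\cdot,y)$ has integral zero on each cell. Consequently,

$$I_\psi(\theta)=\mathbb E_\theta\sum_{i\in\mathcal H}(\psi/h_\theta)^2(U_i,Y_i).$$

By (10) and the hypothesis of the lemma, the average of $I_\psi(\theta)$ over $\psi\in\mathcal I_p$ is at most $(1+C\varepsilon)\nu$ for large $\nu$.

*Conclusion.* Truncate $\hat h$ to $[0,2]$. This does not increase the loss at any $h_\theta$, and bounds it by 4. Apply (5) to $b(\theta)=\langle h_\theta,\psi\rangle$ in the direction $\theta_\psi$, for which $\partial b=\|\psi\|^2$. By (8) and the convexity of $x\mapsto1/x$, the Bayes risk satisfies

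$$\mathbb E\|\hat h-h_\theta\|^2\ge(1-C\varepsilon)\sum_p\frac{|\mathcal I_p|}{\nu+\sigma_p^{-2}}\ge(1-C\varepsilon)(1-\eta)\,\nu^{-\gamma}\frac4{A_1A_2}\sum_p\frac{g(\omega_p)}{1+g(\omega_p)}.$$

As $A\to\infty$, the normalised sum tends to $\int g/(1+g)$. This integral increases to $P$ as $\eta\to0$. By (11), the maximal risk over $\mathcal W$ is at least the Bayes risk minus $o(\nu^{-\gamma})$. The lemma follows. $\square$

*4.2.3. Proof of Lemma 8.* Let $s=\min(r,\lceil\ln N\rceil)$ and $b=\lceil N^{1/s}\rceil$. In the first round, compare all pairs of pivots, and compare every other point with $X_1,\dots,X_b$. If $s=1$, this is enough.

Otherwise, for $i>N$, let $N_i$ be the number of remaining pivots lying in the same gap of $X_1,\dots,X_b$ as $X_i$. Two given points among $b+2$ are adjacent with probability $2/(b+2)$. Hence $\mathbb E(1+N_i)\le3N^{1-1/s}$.

The pivots are now sorted. A $q$-ary search with $q=\lceil(1+N_i)^{1/(s-1)}\rceil$ locates $X_i$ in $s-1$ further rounds, with at most $q-1$ questions per round. By Jensen's inequality, its expected cost is at most $3(s-1)N^{1/s}$. The total expected cost is at most $N^2+3\nu sN^{1/s}$, and $sN^{1/s}\le2\Phi_r(N)$. $\square$

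*4.2.4. Proof of Lemma 9.*

*The operator $\mathsf Q$.* If $I$ is good, then $|I\setminus I^\circ|\le2|I|/A_0$, and each bin in $I^\circ$ has length at most $2|I|/A_0$. For a polynomial $p$ of degree less than $\alpha_1$, it follows that

$$\|p-\mathbf 1_{I^\circ}\mathsf Mp\|_{L^2(I)}^2\le\frac{2|I|}{A_0}\sup_I|p|^2+\frac{4|I|^3}{A_0^2}\sup_I|p'|^2.$$

By scaling and equivalence of norms, we can fix $A_0$ so that this is at most $\|p\|_{L^2(I)}^2/4$. Then $\|p\|_{L^2(I)}\le2\|\mathsf Mp\|_{L^2(I^\circ)}$. So on each good block, $\mathsf S$ is well defined and linear, has norm at most 2, and reproduces these polynomials. In particular, $\|\mathsf Q\|\le3$.

Let $\beta(u)$ and $\ell(u)$ be the lengths of the bin and of the block containing $u$. We have $\mathsf Q^*=\mathsf M+\mathsf S^*(1-\mathsf M)$ and $1-\mathsf Q=(1-\mathsf M)(1-\mathsf S)$. Using Taylor's formula on each block, we obtain, for periodic $z$,

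$$\|\mathsf Q^*e_j\|\le1+4\pi|j|\,\|\beta\|,\qquad\|z-\mathsf Qz\|^2\le9\int_0^1\ell^{2\alpha_1}|z^{(\alpha_1)}|^2.\tag{12}$$

If $[0,1]$ is not good, then $\ell=1$, and the second bound follows from $\|z-\mathsf Mz\|\le\|z-\int z\|\le\|z^{(\alpha_1)}\|$.

The ranks of the pivots form a uniformly distributed $N$-subset of $\{1,\dots,\nu\}$. A given open subinterval of $[0,1]$ of length $t$ contains at least $t\nu-1$ points $i/\nu$. It therefore contains no knot with probability at most $e^{1-Nt}$. A block has a half that is not good, so

$$\mathbb P(\beta(u)>2t)\le2e^{1-Nt},\qquad\mathbb P(\ell(u)=2^{-m})\le2A_0\,e^{1-N2^{-m}/(2A_0)}.$$

Thus $\mathbb E\beta(u)^2\le CN^{-2}$ and $\mathbb E\ell(u)^{2\alpha_1}\le CN^{-2\alpha_1}$. Letting $\mathsf Q$ act on the first variable, (12) gives

$$\mathbb E\|\mathsf Q^*e_j\|^2\le(1+C|j|/N)^2,\qquad\mathbb E\|h-\mathsf Qh\|^2\le CN^{-2\alpha_1}.\tag{13}$$

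*The effect of ranks.* For $G:[0,1]\to[0,1]$, write $t_G(u,y)=t(G(u),y)$ and $\Delta=\sup_u|G(u)-u|$. The Cauchy–Schwarz inequality and Fubini's theorem give

$$\|t_G-t\|^2\le2\Delta^2\|\partial_1t\|^2.\tag{14}$$

If $G$ is the empirical distribution function or quantile function of $\nu$ uniform variables, then $\mathbb E\Delta^2\le C/\nu$ [Dvoretzky et al., 1956].

Let $G$ be the empirical quantile function of $U_1,\dots,U_\nu$. Given the predictors, $\hat a_{j,k}$ has mean $\langle\mathsf Qh_G,e_j\otimes e_k\rangle$ and variance at most $\|\mathsf Q^*e_j\|^2/\nu$. By (13) and (14),

$$\mathbb E\|\mathsf Qh_G-h\|^2\le C(N^{-2\alpha_1}+\nu^{-1}).$$

The weights satisfy $0\le\lambda_{j,k}\le1$ and $1-\lambda_{j,k}\le w(j,k)\nu^{-\gamma/2}/\tau$. They vanish for $|j|>C\nu^\kappa$. Therefore

$$\mathbb E\|\hat h-h\|^2\le\Big(\frac L\tau\nu^{-\gamma/2}+CN^{-\alpha_1}+C\nu^{-1/2}\Big)^2+\Big(1+\frac{C\nu^\kappa}N\Big)^2\frac1\nu\sum_{j,k}\lambda_{j,k}^2.$$

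Here $N^{-\alpha_1}\le\nu^{-\gamma/2}\nu^\kappa/N$, and $\nu^{\gamma-1}\sum\lambda_{j,k}^2\to\int(1-w/\tau)_+^2$. By (3), the bound of the lemma holds for $\mathbb E\|\hat h-h\|^2$.

*The final composition.* Compare $\hat h$ with the projection of $h$ onto the frequencies where $\lambda_{j,k}>0$. This gives $\|\partial_1\hat h\|\le L+C\nu^\kappa\|\hat h-h\|$. Since $2\kappa\le\gamma$, we get $\mathbb E\|\partial_1\hat h\|^2\le C$.

We have $\|\hat\pi-\pi\|_{f_X}=\|\hat h_{G'}-h\|$, where $G'$ denotes the empirical distribution function of $U_{-1},\dots,U_{-\nu}$. It is independent of $\hat h$, so (14) gives $\mathbb E\|\hat h_{G'}-\hat h\|^2\le C/\nu$. As $\gamma<1$, the triangle inequality completes the proof. $\square$

**4.3. Proof of Theorem 3.**

*4.3.1. Lower bound.* Counting all hits is too crude here, because $x$ can be compared with every observation in its own cell. We use a perturbation direction, depending on $x$, about which these comparisons say nothing.

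Let $\nu=\min\{n,T^{1/(1+\kappa)}\}$ and $K_l=\lceil D_l\rceil$. Cut the unit square into a grid of $K_1\times K_2$ rectangles $R$, with local coordinates $(v,z)\in[0,1)^2$. Fix a nonzero $\chi\in C_c^\infty(0,1)$, and define on $R$

$$h_\theta=1+\varrho\,\big\{\theta_R^0\,\chi'(v)+\theta_R^1\,(v\chi(v))'\big\}\chi'(z),\qquad\varrho=c_0\nu^{-\gamma/2}.$$

The parameters are independent, with density $\cos^2(\pi t/2)$ on $[-1,1]$, whose Fisher information is finite. For $c_0$ small, every $h_\theta$ belongs to $\mathcal W$, is $K_1$-balanced, and takes values in $[1/2,3/2]$.

Fix $u_0=F_X(x)$. Let $I$ be its cell and $v_0$ its local coordinate. For each of the $K_2$ rectangles $R$ above $I$, put $\partial_R=\partial/\partial\theta_R^1-v_0\,\partial/\partial\theta_R^0$. On $R$,

$$\partial_Rh_\theta=\varrho\,\big((v-v_0)\chi(v)\big)'\chi'(z).$$

Split $I$ at $u_0$, so that $[0,1)$ is cut into $K_1+1$ pieces. For every $y$, the function $\partial_Rh_\theta(\cdot,y)$ has integral zero on every piece.

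Let $\mathcal H'$ be the set of observations $i\ge1$ that are compared with another sample point in their own cell, comparisons with $x$ being ignored. Disclose the seed, the responses, the auxiliary sample, the piece containing each $U_i$, and the values $U_i$ for $i\in\mathcal H'$. This determines all the answers.

The joint law of the pieces and the responses is constant in the direction $\partial_R$. Given these, the seed and the auxiliary sample, the set $\mathcal H'$ is known and its score terms are independent and centred. The Fisher information in this direction is thus

$$I_R(\theta)=\mathbb E_\theta\sum_{i\in\mathcal H'}(\partial_Rh_\theta/h_\theta)^2(U_i,Y_i).$$

The cells of the sample points are independent, uniform, and independent of the list of questions. A given pair of sample points falls in $I$ with probability $K_1^{-2}$. Hence

$$\sum_RI_R(\theta)\le C\varrho^2\,\mathbb E_\theta\#\{i\in\mathcal H':U_i\in I\}\le C\varrho^2\min\Big\{\frac n{K_1},\frac{2T}{K_1^2}\Big\}\le\frac{C\varrho^2\nu}{K_1}\le CK_2.$$

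Let $\zeta_R(y)=\sqrt{K_2}\,\chi'(z)/\|\chi'\|$ on the vertical side of $R$, and zero elsewhere. These $K_2$ functions are orthonormal. The coefficient $b_R=\langle h_\theta(u_0,\cdot),\zeta_R\rangle$ satisfies $\partial_Rb_R=\varrho\chi(v_0)\|\chi'\|/\sqrt{K_2}$. Bessel's inequality, (5) and convexity now give

$$\mathbb E\|\hat h(u_0,\cdot)-h_\theta(u_0,\cdot)\|^2\ge\sum_R\frac{(\partial_Rb_R)^2}{\mathbb EI_R(\theta)+C}\ge c\,\varrho^2\chi(v_0)^2.$$

The prior does not depend on $u_0$. Integrating over $u_0$ shows that the Bayes risk is at least $c\nu^{-\gamma}$.

*4.3.2. Upper bounds.* For an unknown design, use (2) with $\nu=\lfloor\min\{n,(T/3)^{1/(1+\kappa)}\}\rfloor$ and $N=\lceil\nu^\kappa\rceil$, or $\hat\pi=1$ if $\nu=0$. Compare every retained point with every pivot, and compare $x$ with $X_{-1},\dots,X_{-\nu}$. This is one round of at most $\nu N+\nu\le T$ questions, and Lemma 9 applies.

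For a known design, let $\mathcal K$ be supported on $[0,1)$ and constant on each of its $\alpha_1$ equal subintervals, with $\int\mathcal K=1$ and $\int t^m\mathcal K(t)\,dt=0$ for $1\le m<\alpha_1$. This linear system is solvable, because a polynomial of degree less than $\alpha_1$ with zero integral on $\alpha_1$ disjoint intervals vanishes. With $\nu=n$ in (6), and $\{\cdot\}$ denoting the fractional part, put

$$\hat h(u,y)=\frac1n\sum_{i=1}^nD_1\mathcal K(D_1\{U_i-u\})\sum_{|k|\le D_2}e_k(y-Y_i).$$

The integrated variance is at most $CD_1D_2/n$. By Taylor's formula and Parseval's identity, the squared bias is at most $C(D_1^{-2\alpha_1}+D_2^{-2\alpha_2})$. The risk is thus at most $Cn^{-\gamma}$. To evaluate $\hat h$ at $u=F_X(x)$, it suffices to compare each $X_i$ with the thresholds $F_X^{-1}(\{u+l/(\alpha_1D_1)\})$, $0\le l\le\alpha_1$. $\square$

**4.4. Proof of Proposition 4.** Write the risk as $\mathbb E\|\hat\pi(X_0,\cdot)-\pi(X_0,\cdot)\|^2$, where $X_0$ is a new predictor. On $\mathcal W$ we have $\sup_u\|h(u,\cdot)\|\le\|h\|+\|\partial_1h\|\le1+2L$. After projecting $\hat\pi(x,\cdot)$ onto the ball of that radius, we may assume that the loss is bounded by $C$. By identifying arguments, we may regard $\mathcal G$ as a finite family of maps of at most $k$ variables, applied to distinct indices. We may also assume that no question is repeated.

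Fix $\varepsilon>0$ and a large integer $M$. By Lebesgue's density theorem and Fubini's theorem, there are arbitrarily large finite subsets of $(0,1)$ in which, for each $g\in\mathcal G$, every tuple of distinct points is a density point of its level set of $g$. Apply Ramsey's theorem to each $g$ and each ordering of its arguments. We obtain $M$ such points on which every $g$ depends only on the relative order of its arguments.

Let $f_X$ be the average of $M$ rescaled copies of a smooth bump, centred at these points, mixed with a small uniform component. Take $M$ large, and then the width and the uniform weight small. With probability at least $1-\varepsilon$, the points $X_0,X_{\pm1},\dots,X_{\pm n}$ lie in distinct bumps, and every $g$ takes on them the same values as on the corresponding centres.

On this event, each question can be answered by at most $\binom k2$ comparisons made in the same round. Answering in this way, without repeating a comparison, defines a comparison procedure. For this design and every $h$, its expected cost is at most $\binom k2T+\varepsilon(2n+1)^2$. On $\mathcal W$, its risk exceeds that of the $\mathcal G$-procedure by at most $C\varepsilon$.

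For small $\varepsilon$ the cost is at most $\binom k2T+1$. The lower bounds of Theorems 1 to 3 hold for each fixed design and do not depend on it. Letting $\varepsilon\to0$ proves the proposition. $\square$
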